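# The Upper Limit of Decaying Rate Is the Exact Boundary of the Linear Regime of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide neural network is usually studied through its linearization, the neural tangent kernel (NTK) model, whose Fourier form is the linear frequency principle (LFP) model. Luo, Ma, Wang, Xu and Zhang found an upper limit in this linear model. If frequency $\xi$ is learned at rate $\|\xi\|^{-\alpha}$ in dimension $d$, then interpolation is well posed for $\alpha>d$ and degenerates for $\alpha<d$. We prove that the same threshold governs the nonlinear network at every depth, and that it decides whether the network can be linearized at all. In terms of the activation, the threshold is $\sigma\in H^1_{\rm loc}$. If this condition holds, the network is uniformly linear on bounded sets of parameter displacements, even when $\sigma'$ is unbounded. If it fails, any values at any finite set of inputs can be fitted by a vanishing displacement. Under a mild additional assumption, gradient flow obeys the same dichotomy: it either follows the NTK dynamics or fits the data in vanishing time. In the second case, a two-layer network with $d\ge2$ learns a trivial function. For cusp activations we also compute the limiting cost of interpolation, which is not quadratic.

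## 1 Introduction

Neural networks tend to fit low frequencies before high ones. This is known as the frequency principle, or spectral bias [23, 21]. For a wide two-layer network, the LFP model [17] describes it by a convergence rate of order $\|\xi\|^{-\alpha}$ at frequency $\xi$. A rougher activation gives a smaller $\alpha$ and a weaker bias.

How far can the bias be weakened? Luo et al. [18] answered this for the linear model. Its long-time limit minimizes an $H^{\alpha/2}(\mathbb R^d)$ norm subject to the data. A minimizer exists for $\alpha>d$. For $\alpha<d$ the infimum is zero, and it is approached by spikes at the training points.

This does not settle the question for networks. To our knowledge, the existing theorems that identify a wide network with its linearization all require at least that $\sigma'$ be locally bounded. For power-type singularities this means $\alpha\ge d+1$, so these theorems stop well short of the critical exponent. Nonlinear effects could destroy the linear model earlier, or prevent its collapse. The answer could also depend on depth, since a non-Lipschitz activation amplifies perturbations at each layer.

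We show that the threshold of the network is exactly that of the linear model, at every depth. The condition $\sigma\in H^1_{\rm loc}$ is necessary and sufficient for the linear regime (Theorems 1 and 2). For example, $\sigma(z)=z_+^\beta$ with $0<\beta\le 1$ has an NTK limit precisely when $\beta>1/2$, which is $\alpha>d$. The critical case $\alpha=d$ collapses.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 formulates the variational problem for a network, and Section 5 states the dichotomy. Section 6 treats gradient flow and an explicit example. Section 7 concludes. All proofs are in the appendices.

## 2 Related Works

The NTK limit is due to Jacot et al. [13]. It has been proved for smooth activations [15, 16], for ReLU [2], and for general architectures under pseudo-Lipschitz assumptions [25]. Convergence of the kernel at initialization is known when $\sigma'$ is polynomially bounded [24]. The effect of the activation on the spectrum of the kernel is studied in [17, 4, 12].

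Two works are close to our negative result. Eilers et al. [8] let the width tend to infinity and then let a smooth activation tend to the sign function. They obtain a kernel with divergent diagonal. Haas et al. [11] add small rapid oscillations to an activation to put a spike in its kernel. Both analyze limiting kernels. Here the singular activation is fixed, and no linearization is assumed. Singular activations have also been studied from the viewpoint of representation [7].

Our proofs borrow several ideas. Gordon's inequality [9] is used to compare an adaptively chosen Gaussian projection with a Gaussian vector plus a bounded displacement, as in [10, 19]. Gaussian conditioning follows [5, 3]. Moving the initial weights by a transport map appears in [14]. The convergence of gradient flows follows the energy method of Sandier and Serfaty [22].

## 3 Notations

Throughout, the activation $\sigma:\mathbb R\to\mathbb R$ is right-continuous, locally bounded, not affine, and Lipschitz on $(-\infty,-A]$ and $[A,\infty)$ for some $A$. It may be arbitrarily rough on $[-A,A]$. We call $\sigma$ **supercritical** if its distributional derivative lies in $L^2_{\rm loc}$, and **subcritical** otherwise.

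For $x\in\mathbb R^d$ put $\tilde x=(x,1)$. A network with $L\ge1$ hidden layers of width $m$ is given by
$$p^1=\tilde x,\qquad z^l=W^lp^l,\qquad p^{l+1}=m^{-1/2}\sigma(z^l),\qquad f_\theta(x)=z^{L+1}\in\mathbb R .$$
The parameter $\theta=(W^1,\dots,W^{L+1})$ carries the Euclidean norm. At initialization $\theta_0$ its entries are independent $N(0,1)$, and we write $f_0=f_{\theta_0}$.

The training inputs $X=(x_1,\dots,x_n)$ are distinct, with labels $Y\in\mathbb R^n$. The quantities $d,n,L,\sigma$ are fixed and $m\to\infty$. "With high probability" means with probability tending to one.

Let $\Sigma^1(x,x')=\tilde x\cdot\tilde x'$. With $\zeta^l$ a centered Gaussian field of covariance $\Sigma^l$, set
$$\Sigma^{l+1}(x,x')=\mathbb E\,\sigma(\zeta^l(x))\sigma(\zeta^l(x')).$$
For supercritical $\sigma$, also set
$$\dot\Sigma^l(x,x')=\mathbb E\,\sigma'(\zeta^l(x))\sigma'(\zeta^l(x')),\qquad \Gamma^l=\prod_{k=l}^L\dot\Sigma^k,\qquad \Theta=\sum_{l=1}^{L+1}\Sigma^l\,\Gamma^l .$$
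These products are pointwise, and $\Gamma^{L+1}=1$. The kernel $\Theta$ is the NTK. A kernel without arguments denotes its matrix on $X$. We write $\odot$ for the entrywise product and $P^+$ for the pseudoinverse of $P$.

## 4 Variational Problem for Wide Networks

### 4.1 Motivation: Activation and Decaying Rate

Up to constants, the frequency weight in the LFP model [17] is
$$\gamma(\xi)^2=\|\xi\|^{1-d}\,\mathbb E_{a,r}\Big[r^{-1}\Big(\big|\mathcal F[\sigma](\|\xi\|/r)\big|^2+a^2\big|\mathcal F[\sigma'](\|\xi\|/r)\big|^2\Big)\Big],$$
where $a$ is an initial output weight and $r$ is the length of an initial input weight. For a singularity $z_+^\beta$, the transform of $\sigma'$ decays with exponent $\beta$. Hence
$$\alpha=d-1+2\beta .$$
More generally, the condition $\alpha>d$ says that $\gamma^2$ is integrable at infinity. In polar coordinates this becomes square integrability of $\mathcal F[\sigma']$ at infinity. This formal calculation explains our terminology and is not used in the proofs.

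### 4.2 Variational Formulation

In a linear model, gradient flow selects the interpolant whose parameters are nearest to the initial ones. The Fourier-domain problem of [18] comes from this principle. We apply the principle to the network itself.

**Problem 1.** For $c\in\mathbb R^n$, determine
$$Q_m(c)=\inf\big\{\|\theta-\theta_0\|^2:\ f_\theta(X)-f_0(X)=c\big\}$$
and the functions represented by its near-minimizers.

Fitting the labels corresponds to $c=Y-f_0(X)$, which is bounded in probability. Our results are uniform over bounded sets of $c$, so they cover this random choice. For the linearized network, the limiting value of the problem is $c^\top\Theta^{-1}c$.

## 5 The Critical Regularity

### 5.1 Subcritical Case: $\sigma\notin H^1_{\rm loc}$

**Theorem 1 (collapse).** *Let $\sigma$ be subcritical. For every $L\ge1$ and every $M$,*
$$\sup_{|c|\le M}Q_m(c)\to0\quad\text{in probability.}$$

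We may add finitely many test points to $X$ and prescribe any values there. The cost still tends to zero. Thus the limit of Problem 1 places no restriction on predictions. In particular, the network cannot be approximated uniformly near $\theta_0$ by a linear model whose kernel stays bounded.

For two-layer networks, a vanishing displacement forces the learned correction to be trivial.

**Proposition 1 (trivial function).** *Let $L=1$ and $d\ge2$, and let $\sigma$ have locally bounded variation. For every ball $D\subset\mathbb R^d$ there are random constants $C_m=O_P(1)$ such that*
$$\|f_\theta-f_0\|_{L^1(D)}\le C_m\|\theta-\theta_0\|\qquad\text{whenever }\|\theta-\theta_0\|\le1 .$$

If such a $\sigma$ is subcritical, then for every near-minimizer the function $f_\theta-f_0$ equals $c_i$ at $x_i$ and tends to zero in $L^1(D)$. Examples are $z_+^\beta$ with $0<\beta\le1/2$ and all nonconstant step functions with finitely many jumps.

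### 5.2 Supercritical Case: $\sigma\in H^1_{\rm loc}$

**Theorem 2 (linearization and well-posedness).** *Let $\sigma$ be supercritical. For every $L\ge1$, all inputs $x,x'$ and all $R,M$, the following hold in probability.*

*(a) $\langle\nabla_\theta f_{\theta_0}(x),\nabla_\theta f_{\theta_0}(x')\rangle\to\Theta(x,x')$, and the matrix $\Theta$ is positive definite.*

*(b) $\displaystyle\sup_{\|\Delta\|\le R}\big|f_{\theta_0+\Delta}(x)-f_0(x)-\langle\nabla_\theta f_{\theta_0}(x),\Delta\rangle\big|\to0$.*

*(c) $Q_m(c)\to c^\top\Theta^{-1}c$ uniformly for $|c|\le M$. Any admissible $\theta$ of cost $Q_m(c)+o_P(1)$ satisfies*
$$f_\theta(x)=f_0(x)+\Theta(x,X)\Theta^{-1}c+o_P(1).$$

The main point is (b). A bounded displacement can move the preactivation vector of a later layer by an unbounded amount, and the displacement may depend on all the weights. We show that this movement can be compared with a small independent Gaussian vector plus an arbitrary vector of bounded length. The effect of the latter is controlled by the Hardy–Littlewood maximal function of $\sigma'$. This is where square integrability enters.

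## 6 Training Dynamics and an Example

### 6.1 Gradient Flow

Let $r(\theta)=f_\theta(X)-Y$ and $\mathcal L=\frac12|r|^2$. Since $\mathcal L$ need not be locally Lipschitz, we use the energy formulation of gradient flow. Let $s(\theta)$ be the lower semicontinuous envelope of the descending slope
$$\limsup_{\theta'\to\theta}\frac{(\mathcal L(\theta)-\mathcal L(\theta'))_+}{\|\theta-\theta'\|}.$$
A *gradient flow* is a locally absolutely continuous curve starting at $\theta_0$ such that, for all $t_1\le t_2$,
$$\mathcal L(\theta_{t_2})+\frac12\int_{t_1}^{t_2}\big(\|\dot\theta_t\|^2+s(\theta_t)^2\big)\,dt\le\mathcal L(\theta_{t_1}).\tag{1}$$
For a $C^1$ loss this means $\dot\theta=-\nabla\mathcal L$. For every continuous nonnegative loss, such curves exist as limits of the implicit Euler scheme [1, Proposition 2.2.3 and Section 3.4].

**Theorem 3 (dichotomy for training).** *Suppose that $\sigma$ is locally absolutely continuous, and is $C^1$ on an open set $\Omega\subset\mathbb R$ of full measure. Let $L\ge1$.*

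*(a) If $\sigma$ is subcritical, then for every $\lambda>0$, with high probability every gradient flow satisfies*
$$\mathcal L(\theta_t)\le e^{-\lambda t}\mathcal L(\theta_0),\qquad\|\theta_t-\theta_0\|\le\sqrt{8\mathcal L(\theta_0)/\lambda}\qquad(t\ge0).$$
*If also $L=1$ and $d\ge2$, then $\sup_t\|f_{\theta_t}-f_0\|_{L^1(D)}\to0$ in probability for every ball $D$.*

*(b) If $\sigma$ is supercritical, then for every $x$, uniformly over $t\ge0$ and over all gradient flows,*
$$f_{\theta_t}(x)=f_0(x)+\Theta(x,X)\Theta^{-1}(I-e^{-t\Theta})(Y-f_0(X))+o_P(1).$$

**Remark 1.** The assumption on $\Omega$ cannot simply be dropped. Take $L=1$ and a nonconstant Lipschitz $\sigma$ that is locally constant on a dense open set. Then $s$ is at most the norm of the gradient in the output weights. Training only those weights therefore satisfies (1), and gives the kernel $\Sigma^2$ in place of $\Theta$.

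### 6.2 Special Case: Cusp Activations

Beyond the limit, rescaling does not recover a quadratic variational problem.

**Theorem 4 (nonquadratic cost).** *Let $L=1$ and $\sigma(z)=\operatorname{sign}(z)|z|^\beta$ with $0<\beta<1/2$. There is $\kappa_\beta\in(0,\infty)$ such that, in probability and uniformly on bounded sets of $c$,*
$$m^{\frac{1-2\beta}{2+2\beta}}\,Q_m(c)\to\kappa_\beta\sum_{i=1}^n\left(\frac{|c_i|}{\|\tilde x_i\|^\beta}\right)^{\frac3{1+\beta}} .$$

The limit has no interaction between data points, and its degree exceeds two. The numerator $1-2\beta$ in the rate equals $d-\alpha$, the distance to the critical exponent.

## 7 Conclusion

The upper limit found in the LFP model is a property of wide networks themselves. At every depth, the linear description holds exactly when the activation has one locally square-integrable derivative. Otherwise the cost of interpolation vanishes.

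One question remains open. At greater depth we prove vanishing cost and vanishing training time in the subcritical case, but we prove that *every* small displacement gives a trivial function only in the setting of Proposition 1. Our results also keep the sample size fixed as the width grows.

## Appendix A. Lemmas on the Initialization

Unmarked quantities are evaluated at $\theta_0$. Let $P^l$ and $Z^l$ have columns $p^l(x_i)$ and $z^l(x_i)$. Let $Z^l_j$ be the $j$-th row of $Z^l$, and put $\Sigma^l_m=(P^l)^\top P^l$. Matrix norms are Frobenius norms unless marked otherwise. With high probability, $\|W^l\|_{\rm op}\le3\sqrt m$ for all $l$. We enlarge the probability space when independent Gaussian copies are needed.

**Lemma 1.** *The matrix $\Sigma^l$ is positive definite for $l\ge2$. In the supercritical case, so is $\dot\Sigma^l$ for $l\ge1$. Moreover $\Sigma^l_m\to\Sigma^l$ in probability, and for $l\le L$,*
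$$\frac1m\sum_jg(Z^l_j,G_j)\to\mathbb E\,g(\zeta^l(X),G_1)\quad\text{in probability}.$$
*Here the $G_j$ are independent standard Gaussian vectors, independent of $Z^l$, and $g$ is Borel and polynomially bounded. In the supercritical case, the bound on $g(z,G)$ may contain an extra factor $1+\sum_i\sigma'(z_i)^2$.*

*Proof.* Write $\zeta^l(x_i)=w\cdot v_i$ with $w$ standard Gaussian. The $v_i$ are pairwise nonparallel, directly for $l=1$ and by induction for $l\ge2$. Suppose $\sum_ic_i\sigma(w\cdot v_i)=0$ almost everywhere. Fix $i$. For each $k\ne i$, take a distributional derivative in a direction orthogonal to $v_k$ but not to $v_i$. This gives $c_i\sigma^{(n-1)}=0$. Since $\sigma$ is not affine and has at most linear growth, it is not a polynomial, so $c_i=0$. The same argument applies to $\sigma'$.

For $l=1$ the convergence is the law of large numbers. For $l\ge2$, given the earlier layers, the rows are independent $N(0,\Sigma^l_m)$. As $\Sigma^l_m\to\Sigma^l\succ0$, their densities converge pointwise and are bounded by $Ce^{-|z|^2/C}$. The summands are therefore uniformly integrable with convergent means, and the weak law applies. Taking $g=\sigma(z_i)\sigma(z_k)$ continues the induction. ∎

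For a displacement $\Delta=(\Delta^l)$, denote the increments at an input $x$ by $\delta z^l$ and $\delta p^l$. Then $\delta p^1=0$ and
$$\delta z^l=W^l\delta p^l+\Delta^l(p^l+\delta p^l).\tag{2}$$

**Lemma 2.** *If $\sigma$ is continuous, then for $l\le L$,*
$$\sup_{\|\Delta\|\le R}\big(m^{-1/2}\|\delta z^l\|+\|\delta p^{l+1}\|\big)=o_P(1).$$
*If $\sigma$ is supercritical, this supremum is at most $m^{-\nu}$ with high probability, for some $\nu>0$.*

*Proof.* In the first case $\sigma$ is uniformly continuous, so $|\sigma(u)-\sigma(v)|\le\eta+C_\eta|u-v|$ for every $\eta>0$. In the second case Cauchy–Schwarz gives $|\sigma(u)-\sigma(v)|\le C(|u-v|^{1/2}+|u-v|)$. With $\varepsilon=m^{-1/2}\|\delta z^l\|$, these bound $\|\delta p^{l+1}\|$ by $\eta+C_\eta\varepsilon$ and by $C(\varepsilon^{1/2}+\varepsilon)$, respectively. Induct using (2). ∎

We will repeatedly use the following *output correction*. If the last feature matrix $\hat P$ at some parameter has smallest singular value at least $1/C$, then any $e\in\mathbb R^n$ can be added to the outputs by changing $W^{L+1}$ by $e^\top\hat P^+$. This change has norm at most $C|e|$. For continuous $\sigma$, Lemmas 1 and 2 show that the hypothesis holds with high probability throughout $\|\Delta\|\le R$.

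Call a sequence of random $m\times n$ matrices **flat** if its norm is $O_P(1)$ and the following holds. For every $\eta>0$ there is $\tau>0$ such that, for large $m$ and with probability at least $1-\eta$, every submatrix with at most $\tau m$ rows has norm at most $\eta$. Flatness is preserved by sums and by right multiplication by $O_P(1)$ matrices of size $n\times n$.

Let $B^l$ have columns $b^l_i=\partial f(x_i)/\partial z^l(x_i)$. Thus $B^{L+1}=(1,\dots,1)$ and
$$B^l=m^{-1/2}\sigma'(Z^l)\odot\big((W^{l+1})^\top B^{l+1}\big).\tag{3}$$
For supercritical $\sigma$ these derivatives exist with high probability, because $\sigma$ is differentiable almost everywhere.

**Lemma 3.** *Let $\sigma$ be supercritical. Then $(B^l)^\top B^l\to\Gamma^l$ in probability. For $l\le L$, we have $\Gamma^l\succ0$, and both $B^l$ and $m^{-1/2}Z^l$ are flat.*

*Proof.* We use downward induction, together with the claim $(Z^l)^\top B^l=O_P(1)$. The case $l=L+1$ is immediate.

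Gaussian conditioning on the forward pass gives, with $P=P^{l+1}$,
$$W^{l+1}=Z^{l+1}P^++\tilde W(I-PP^+),$$
where $\tilde W$ is standard Gaussian and independent of the forward pass and of $B^{l+1}$. Put $G=\tilde W^\top B^{l+1}$. Then $G=G_0((B^{l+1})^\top B^{l+1})^{1/2}$ for a standard Gaussian matrix $G_0$ with the same independence. Also
$$(W^{l+1})^\top B^{l+1}=G+PA,\qquad A=(\Sigma_m^{l+1})^{-1}\big((Z^{l+1})^\top B^{l+1}-P^\top G\big)=O_P(1).$$
By (3) and Lemma 1,
$$B^l=m^{-1/2}\sigma'(Z^l)\odot G+E,\qquad\|E\|=O_P(m^{-1/2}).$$
Lemma 1 now gives the limit $\dot\Sigma^l\odot\Gamma^{l+1}=\Gamma^l$ of the Gram matrix. The product of $(Z^l)^\top$ with the first term is conditionally centered with variance $O_P(1)$, and $(Z^l)^\top E=O_P(1)$. This closes the induction.

Flatness follows by applying Lemma 1 to the upper tails of $|\sigma'(Z^l_j)|^2|G_{0,j}|^2$ and $|Z^l_j|^2$. Positivity follows from the Schur product theorem. ∎

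## Appendix B. Proof of Theorem 1

We move the last hidden layer along a smooth vector field. Write $a_j$ for the output weights, $w_j$ for the rows of $W^L$, and $p_i=p^L(x_i)$. Fix $\psi_1,\dots,\psi_n\in C_c^\infty(\mathbb R)$ and set
$$V(w)=\sum_i\psi_i(w\cdot p_i)\,p_i,\qquad w_j'=w_j+m^{-1/2}\operatorname{sign}(a_j)V(w_j).$$

**1. The change of the output.** Condition on the earlier layers. Only the projection of $w_j$ onto the span of the $p_i$ matters. For $L=1$ the $p_i$ are fixed. For $L\ge2$ we identify them with the columns of $(\Sigma^L_m)^{1/2}$, which converge. So we may work in a fixed dimension, with $(p_i)$ near a fixed limit.

For small $t$, the map $w\mapsto w+tV(w)$ is a diffeomorphism. It pushes the standard Gaussian density $\varphi$ to
$$\varphi(w)\big[1+t(w\cdot V-\operatorname{div}V)\big]+O(t^2)e^{-|w|^2/4}.\tag{4}$$
Approximating $\sigma$ in a Gaussian-weighted $L^2$ space by Lipschitz functions, we also obtain
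$$\mathbb E\big|\sigma((w+tV)\cdot p_k)-\sigma(w\cdot p_k)\big|^2\to0\qquad(t\to0).\tag{5}$$
Both statements are uniform for $(p_i)$ near the limit. The same approximation shows that $\mathbb E[\sigma(w\cdot p_k)(w\cdot V-\operatorname{div}V)]$ is continuous in $(p_i)$.

The output at $x_k$ changes by
$$m^{-1/2}\sum_ja_j\big[\sigma(w_j'\cdot p_k)-\sigma(w_j\cdot p_k)\big].$$
Its conditional variance tends to zero by (5). By (4), it therefore converges in probability to $\sqrt{2/\pi}\sum_iA_{ki}(\psi_i)$, where
$$A_{ki}(\psi)=\mathbb E\big[\sigma(\zeta_k)\big(\zeta_i\psi(\zeta_i)-q_i\psi'(\zeta_i)\big)\big],\qquad\zeta_i=\zeta^L(x_i),\quad q_i=\mathbb E\zeta_i^2 .$$

**2. Diagonal and off-diagonal terms.** Let $\varphi_i$ be the density of $\zeta_i$, and let $\|\cdot\|_i$ be the norm of $L^2(\varphi_i)$. We have $A_{ii}(\psi)=q_i\langle\sigma',\psi\varphi_i\rangle$ in the sense of distributions. This functional is unbounded for $\|\cdot\|_i$, since otherwise $\sigma'\in L^2_{\rm loc}$.

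For $k\ne i$ the pair $(\zeta_i,\zeta_k)$ is nondegenerate. So $u(t)=\mathbb E[\sigma(\zeta_k)\mid\zeta_i=t]$ is smooth, and $u'$ has at most linear growth. Integration by parts gives
$$|A_{ki}(\psi)|=q_i|\mathbb E\,u'(\zeta_i)\psi(\zeta_i)|\le C\|\psi\|_i .$$

**3. Conclusion.** Given $c$ and $\eta>0$, choose $\psi_i$ with $\sqrt{2/\pi}\,A_{ii}(\psi_i)=c_i$ and $\|\psi_i\|_i\le\eta$. With high probability the displacement has norm at most $C\eta$, and the outputs change by $c$ up to an error $C\eta$. Here $C$ does not depend on $c$ or $\eta$.

By (5), the last feature matrix changes by $o_P(1)$, so the output correction is available. Apply the construction to each point of a finite $\eta$-net of $\{|c|\le M\}$, and then correct the outputs. This gives $\sup_{|c|\le M}Q_m(c)\le C\eta^2$ with high probability. ∎

## Appendix C. Proof of Proposition 1

The change of the output weights contributes at most $O_P(1)\|\theta-\theta_0\|$, uniformly on $D$. So does any Lipschitz part of $\sigma$. It remains to treat a function $F$ whose derivative is a finite measure, with the output weights fixed at their initial values $a_j$.

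For $w=(v,b)$, $t\in\mathbb R$ and $h>0$,
$$\operatorname{vol}\{x\in D:|w\cdot\tilde x-t|\le h\}\le\frac{Ch}{|w-(0,t)|}.$$
Indeed, if $|b-t|\le2|v|\sup_D|x|$, this is the bound for the volume of a slab. Otherwise the set is empty unless $h\ge|b-t|/2$. Fubini's theorem now gives
$$\int_D|F(w'\cdot\tilde x)-F(w\cdot\tilde x)|\,dx\le C|w'-w|H(w),\qquad H(w)=\int\frac{|F'|(dt)}{|w-(0,t)|}.$$
Since $d+1\ge3$, we have $\sup_t\mathbb E|w-(0,t)|^{-2}<\infty$, so $\mathbb EH(w)^2<\infty$. By Cauchy–Schwarz, the total contribution is at most
$$C\Big(\frac1m\sum_ja_j^2H(w_j)^2\Big)^{1/2}\|\theta-\theta_0\|=O_P(1)\|\theta-\theta_0\|.\qquad∎$$

## Appendix D. Proof of Theorem 2

Part (a) follows from Lemmas 1 and 3. Indeed, the empirical kernel is
$$\Theta_m=\sum_l\Sigma^l_m\odot\big((B^l)^\top B^l\big),$$
and $\Theta\succeq\Sigma^{L+1}\succ0$. For (b) we need two lemmas.

**Lemma 4.** *Let $K\subset\mathbb R^m\times\mathbb R^m$ be closed. Let $W$ be a standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors. Then*
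$$\mathbb P\big(\exists(u,v)\in K:Wu=v\big)\le2\,\mathbb P\big(\exists(u,v)\in K:\big\|v-\|u\|g\big\|\le\langle g',u\rangle\big).$$

*Proof.* Gordon's inequality [9] concerns finite centered Gaussian arrays $U_{ij},U'_{ij}$ with equal variances. Suppose the covariances of $U$ are at most those of $U'$ within each row, and at least those of $U'$ between different rows. Then for any constants $t_{ij}$, the variable $\min_i\max_j(U_{ij}-t_{ij})$ stochastically dominates $\min_i\max_j(U'_{ij}-t_{ij})$. By approximation, this extends to continuous processes on compact sets.

We may assume $K$ is compact, by exhaustion. Index rows by $(u,v)\in K$ and columns by unit vectors $e$. With an independent $\gamma\sim N(0,1)$, take
$$U=\langle e,Wu\rangle+\gamma\|u\|,\qquad U'=\|u\|\langle e,g\rangle-\langle g',u\rangle,\qquad t=\langle e,v\rangle .$$
The difference of the covariances is $(\|u\|\|u'\|-\langle u,u'\rangle)(1-\langle e,e'\rangle)$. It is nonnegative and vanishes when $u=u'$. Hence
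$$\mathbb P\Big(\min_K\big(\|Wu-v\|+\gamma\|u\|\big)\le0\Big)\le\mathbb P\Big(\min_K\big(\big\|\|u\|g-v\big\|-\langle g',u\rangle\big)\le0\Big).$$
Restricting the left side to $\gamma\le0$ proves the lemma. ∎

Put $\rho(z,t)=\sigma(z+t)-\sigma(z)-\sigma'(z)t$, applied coordinatewise to vectors.

**Lemma 5.** *Let $\sigma$ be supercritical, $\nu>0$ and $q_m\to q>0$. Let $z\sim N(0,q_mI_m)$ and $a,g\sim N(0,I_m)$ be independent. For every $R$,*
$$\sup_{|\kappa|,|\tau|\le m^{-\nu},\ \|h\|\le R}m^{-1/2}\big|\langle a,\rho(z,\kappa z+\tau g+h)\rangle\big|=o_P(1).$$

*Proof.* With high probability, $\|z\|+\|g\|\le C\sqrt m$ and $\max_j|a_j|\le\log m$. Round $\kappa$ and $\tau$ toward zero to multiples of $m^{-1/2}$, and absorb the error in $h$ by enlarging $R$. This leaves at most $9m$ pairs $(\kappa,\tau)$. For each pair, put $t=\kappa z+\tau g$ and $y=z+t$. Then $\|t\|\le Cm^{1/2-\nu}$.

Fix $\eta>0$. Write $\sigma=\sigma_1+F$ with $\sigma_1'\in C_c^\infty$ and $\int F'(u)^2e^{-|u|}du\le\eta^2$. We have
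$$|F(u+v)-F(u)|\le C_\eta(|v|^{1/2}+|v|).$$
Let $\rho_1$ be the remainder of $\sigma_1$. Then
$$\rho(z,t+h)=\underbrace{\rho_1(z,t)+F(y)-F(z)}_{\rm I}+\underbrace{\rho_1(z,t+h)-\rho_1(z,t)}_{\rm II}-\underbrace{F'(z)(t+h)}_{\rm III}+\underbrace{F(y+h)-F(y)}_{\rm IV}.$$
We pair each term with $m^{-1/2}a$.

*Term I.* Given $z$ and $g$, the pairing is a centered Gaussian. Its variance is at most $C_\eta m^{-1}\sum_j(|t_j|+t_j^2)\le C_\eta m^{-\nu}$. The maximum over $9m$ pairs is $o_P(1)$.

*Term II.* Each coordinate is at most $C_\eta(|t_j|+|h_j|)|h_j|$. The pairing is at most $C_\eta m^{-1/2}(\log m)(\|t\|R+R^2)=o(1)$.

*Term III.* The sums $m^{-1/2}\sum_ja_jF'(z_j)z_j$ and $m^{-1/2}\sum_ja_jF'(z_j)g_j$ have bounded variance. So the part containing $t$ is $O_P(m^{-\nu})$. The part containing $h$ is at most $R(m^{-1}\sum_ja_j^2F'(z_j)^2)^{1/2}$, whose mean is at most $CR\eta$.

*Term IV.* Coordinates with $|h_j|>1$ contribute at most $C_\eta R^2m^{-1/2}\log m$. The others contribute at most $\eta R^2+\sum_j\Psi_j$, where
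$$\Psi_j=\mathbf 1_{\{|a_j|\le\log m\}}\sup_{|v|\le1}\Big(m^{-1/2}|a_j|\,|F(y_j+v)-F(y_j)|-\eta v^2\Big).$$
Define $\mathcal M(u)=\sup_{0<|v|\le1}|F(u+v)-F(u)|/|v|$. The Hardy–Littlewood inequality gives
$$\int_k^{k+1}\mathcal M^2\le C\int_{k-1}^{k+2}F'^2 .$$
The density of $y_j$ is at most $Ce^{-|u|}$, so $\mathbb E\mathcal M(y_j)^2\le C\eta^2$. Maximizing a quadratic gives $\Psi_j\le a_j^2\mathcal M(y_j)^2/(4\eta m)$. Therefore $\sum_j\mathbb E\Psi_j\le C\eta$.

The $\Psi_j$ are independent and lie in $[0,b_m]$, where $b_m=C_\eta m^{-1/2}\log m$. Since $e^u\le1+2u$ on $[0,1]$,
$$\mathbb P\Big(\sum_j\Psi_j>2\sum_j\mathbb E\Psi_j+\eta\Big)\le e^{-\eta/b_m}.$$
A union bound over the pairs shows that Term IV contributes at most $C(1+R^2)\eta$ with high probability.

The constants $C$ without subscript do not depend on $\eta$. Letting $\eta\to0$ completes the proof. ∎

**Proof of (b).** Fix $x$. All vectors below are indexed by $\Delta$ in the ball of radius $R$. With $D^l=\operatorname{diag}\sigma'(z^l)$, the linearized increments are
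$$\dot p^1=0,\qquad\dot z^l=W^l\dot p^l+\Delta^lp^l,\qquad\dot p^{l+1}=m^{-1/2}D^l\dot z^l .$$
By (2), the errors $e^l=\delta p^l-\dot p^l$ satisfy
$$e^{l+1}=m^{-1/2}\rho(z^l,\delta z^l)+m^{-1/2}D^l\big(W^le^l+\Delta^l\delta p^l\big).\tag{6}$$

For a random family $u(\Delta)\in\mathbb R^m$, put $S(u)=\sup_\Delta|\langle a,u(\Delta)\rangle|$, where $a$ is an independent standard Gaussian vector. Given the family, $S(u)$ stochastically dominates $|N(0,1)|\sup_\Delta\|u\|$. So if $S(u)$ is $O_P(1)$ or $o_P(1)$, the same holds for $\sup_\Delta\|u\|$. We prove by induction that
$$S(\dot p^l)=O_P(1),\qquad S(e^l)=o_P(1)\qquad(2\le l\le L+1).\tag{7}$$

For $l=2$, we have $\delta z^1=\dot z^1=\Delta^1\tilde x$, which is bounded. So (7) follows from Cauchy–Schwarz and from Lemma 5 with $\kappa=\tau=0$. Now assume (7) for some $2\le l\le L$.

**1. Conditioning.** Write $p=p^l$ and $z=z^l$. Decompose vectors as $u=\kappa(u)p+u^\perp$ with $u^\perp\perp p$. Then
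$$W^lu=\kappa(u)z+\tilde Wu^\perp,$$
where $\tilde W$ is standard Gaussian and independent of $z$ and of the earlier layers. The norm $\|p\|$ has a positive limit. Hence $\sup|\kappa(u)|$ and $S(u^\perp)$ are $O_P(1)$, or $o_P(1)$, whenever $S(u)$ is.

**2. Linear terms.** Put $b=m^{-1/2}D^la$. By Lemma 1, both $\|b\|$ and $\langle b,z\rangle$ are $O_P(1)$. For a family $u$ determined by the earlier layers, and any family $h$,
$$\langle a,m^{-1/2}D^l(W^lu+h)\rangle=\kappa(u)\langle b,z\rangle+\langle\tilde W^\top b,u^\perp\rangle+\langle b,h\rangle .$$
Here $\tilde W^\top b$ is $\|b\|$ times a standard Gaussian vector independent of $u$.

Taking $(u,h)=(\dot p^l,\Delta^lp^l)$ gives $S(\dot p^{l+1})=O_P(1)$. Taking $(u,h)=(e^l,\Delta^l\delta p^l)$ and using Lemma 2 shows that the second term of (6) has $S=o_P(1)$.

**3. The nonlinear term.** Put $u=(\delta p^l)^\perp$, $\kappa=\kappa(\delta p^l)$ and $h=\Delta^l(p+\delta p^l)$. These families are determined by the earlier layers, and
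$$\delta z^l=\kappa z+\tilde Wu+h .$$
By Lemma 2, with high probability $|\kappa|,\|u\|\le m^{-\nu}$ and $\|h\|\le C$ for all $\Delta$, after decreasing $\nu$. By (7), $S(u)=O_P(1)$.

Fix $\varepsilon>0$. Condition on the earlier layers, on $z$ and on $a$. Apply Lemma 4 to $\tilde W$ and the closed set
$$K=\Big\{(u(\Delta),v):\ \|\Delta\|\le R,\ \ m^{-1/2}\big|\langle a,\rho(z,\kappa(\Delta)z+v+h(\Delta))\rangle\big|\ge\varepsilon\Big\}.$$
In the comparison event, $v=\|u\|g+h'$ with $\|h'\|\le\sup_\Delta|\langle g',u\rangle|$. This last quantity has the law of $S(u)$. By Lemma 5, for every $R'$ the comparison event therefore has probability at most $\mathbb P(S(u)>R')+o(1)$. Letting $R'\to\infty$ shows that the first term of (6) has $S=o_P(1)$. This proves (7).

**4. The output.** The linearization error of $f$ is $W^{L+1}e^{L+1}+\Delta^{L+1}\delta p^{L+1}$. Since $W^{L+1}$ is an independent standard Gaussian vector, (7) and Lemma 2 prove (b).

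**Proof of (c).** Let $J$ be the Jacobian of $f_\theta(X)$ at $\theta_0$, so that $JJ^\top=\Theta_m$. Put $\Delta_c=J^\top\Theta_m^{-1}c$. By (b), this displacement changes the outputs by $c+o_P(1)$. The output correction gives $Q_m(c)\le c^\top\Theta^{-1}c+o_P(1)$.

Conversely, any bounded admissible $\Delta$ has $J\Delta=c+o_P(1)$. Its projection onto the range of $J^\top$ is thus $\Delta_c+o_P(1)$. Pythagoras' theorem gives the matching lower bound, and shows that near-minimizers equal $\Delta_c+o_P(1)$. All errors are uniform for $|c|\le M$. Now apply (a) and (b) at $x$. ∎

## Appendix E. Proof of Theorem 3

**Lemma 6.** *Suppose $s^2\ge2\lambda\mathcal L$ on the open ball about $\theta_0$ of radius $R>\sqrt{8\mathcal L(\theta_0)/\lambda}$. Then every gradient flow stays in this ball and satisfies $\mathcal L(\theta_t)\le e^{-\lambda t}\mathcal L(\theta_0)$. Its length after time $t$ is at most $\sqrt{8\mathcal L(\theta_t)/\lambda}$.*

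*Proof.* By (1), the integral of $s\|\dot\theta\|$ is at most the decrease of the loss. Put $\ell=\mathcal L(\theta_t)$. While the curve is in the ball and the loss lies between $4^{-k-1}\ell$ and $4^{-k}\ell$, it travels a distance at most $2^{-k}\sqrt{2\ell/\lambda}$. It is constant once the loss vanishes. Summing over $k\ge0$ gives the length bound, and taking $t=0$ rules out an exit.

Inequality (1) also gives $(1+\lambda h)\mathcal L(\theta_{t+h})\le\mathcal L(\theta_t)$. Iterate and let $h\to0$. ∎

Below, a hat marks a quantity evaluated at a point $\theta$ with $\|\theta-\theta_0\|\le R$. By Lemma 2, there is a sequence $\varepsilon_m\to0$ such that, uniformly in $\theta$, only $o_P(m)$ rows have $|\hat Z^l_j-Z^l_j|>\varepsilon_m$. We call the other rows *stable*.

**Proof of (a).** Fix a compact set $K\subset\Omega^n$. Consider the stable rows of layer $L$ with $Z^L_j\in K$. For large $m$, the loss is $C^1$ in the corresponding rows of $W^L$. The squared norm of this partial gradient is $r^\top H(\theta)r$, where
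$$H(\theta)_{ik}=\langle\hat p^L(x_i),\hat p^L(x_k)\rangle\,\frac1m\sum_{j\text{ selected}}\hat a_j^2\,\sigma'(\hat Z^L_{ji})\sigma'(\hat Z^L_{jk})$$
and the $\hat a_j$ are the output weights. The function $\sigma'$ is bounded and uniformly continuous near the coordinates of $K$. So Lemmas 1 and 2 give, uniformly in $\theta$,
$$H(\theta)\to H_K=\Sigma^L\odot\mathbb E\big[\mathbf 1_K(\zeta)\,\sigma'(\zeta)\sigma'(\zeta)^\top\big],\qquad\zeta=\zeta^L(X).$$

Let $K$ increase to $\Omega^n$. The diagonal entries of $H_K$ tend to infinity, because $\sigma'\notin L^2_{\rm loc}$. The other entries stay bounded, because $\sigma'\in L^1+L^\infty$ and each pair $(\zeta_i,\zeta_k)$ is nondegenerate.

Choose $K$ with $H_K\succeq2\lambda I$. With high probability, the squared descending slope is then at least $2\lambda\mathcal L$ throughout the ball. This lower bound is continuous in $\theta$, so it also holds for $s^2$ in the open ball. Since $\mathcal L(\theta_0)=O_P(1)$ and $R$ is arbitrary, Lemma 6 proves the first assertion. Proposition 1 gives the second.

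For (b) we need a sharp bound on the slope.

**Lemma 7.** *Under the assumptions of Theorem 3(b), for every $R$ and $\eta>0$, with high probability*
$$s(\theta)\ge(1-\eta)\|J^\top r(\theta)\|\qquad\text{for all }\|\theta-\theta_0\|<R .$$

*Proof.* For each unit vector $c\in\mathbb R^n$, we construct a curve through $\theta$ with velocity close to $J^\top c$. Along this curve, the neurons near singularities of $\sigma$ do not move.

**1. Velocities at initialization.** The $l$-th block of $J^\top c$ is $N^l=B^l\operatorname{diag}(c)(P^l)^\top$. Put $U^l=N^lP^l$. Given compact sets $K_l\subset\Omega^n$, let $\chi^l$ be the diagonal matrix selecting the rows with $Z^l_j\in K_l$. Define
$$T^1=0,\qquad V^l=\chi^l(U^l+W^lT^l),\qquad T^{l+1}=m^{-1/2}\sigma'(Z^l)\odot V^l .$$
Then $\|V^l\|=O_P(1)$ and $\|T^l\|=O_P(m^{-1/2})$. These matrices are linear in $c$, so estimates for the $n$ basis vectors give estimates uniform in $c$.

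We claim that $U^l+W^lT^l$ is flat for $l\le L$. For $U^l=B^l\operatorname{diag}(c)\Sigma_m^l$, this follows from Lemma 3.

For $W^lT^l$ with $l\ge2$, reveal the forward pass. Then reveal $W^{L+1}$ and the products $(W^k)^\top B^k$ for $k=L,\dots,2$. Each observation is linear in one weight matrix, with coefficients determined by earlier observations. So, given these observations, the weight matrices remain independent, and
$$(I-\Pi_B)W^l(I-\Pi_P)=(I-\Pi_B)\tilde W(I-\Pi_P)$$
for a fresh standard Gaussian matrix $\tilde W$. Here $\Pi_B$ and $\Pi_P$ project onto the column spaces of $B^l$ and $P^l$. The matrix $T^l$ is determined by the observations and the earlier weight matrices, so it is independent of $\tilde W$. We have
$$W^lT^l=Z^l(P^l)^+T^l+\Pi_B(W^l-\tilde W)(I-\Pi_P)T^l+\tilde W(I-\Pi_P)T^l .$$
The first term is $m^{-1/2}Z^l$ times an $O_P(1)$ matrix. The second is $B^l$ times an $O_P(1)$ matrix, since $\Gamma^l\succ0$. The third has conditionally independent Gaussian rows with a common covariance of order $O_P(1/m)$. All three are flat, which proves the claim.

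The fraction of rows removed by $\chi^l$ tends to $\mathbb P(\zeta^l(X)\notin K_l)$, which can be made arbitrarily small. Fix $\varepsilon>0$. Choosing $K_1,\dots,K_L$ in this order, we can ensure that, with probability at least $1-\varepsilon$ for large $m$,
$$E^l:=V^l-U^l-W^lT^l\quad\text{satisfies}\quad\|E^l\|\le\varepsilon\qquad(l\le L).$$
By (3), the $i$-th columns satisfy $\langle b^{l+1}_i,W^{l+1}T^{l+1}_{\cdot i}\rangle=\langle b^l_i,V^l_{\cdot i}\rangle$. Telescoping gives
$$(U^{L+1}+W^{L+1}T^{L+1})_i=(\Theta_mc)_i+\sum_{l\le L}\langle b^l_i,E^l_{\cdot i}\rangle=(\Theta_mc)_i+O(\varepsilon).\tag{8}$$

**2. The curve through $\theta$.** Let $\hat\chi^l$ select the stable rows among those selected by $\chi^l$. Put
$$\hat V^l=\hat\chi^lV^l,\qquad\hat T^{l+1}=m^{-1/2}\sigma'(\hat Z^l)\odot\hat V^l,$$
with unselected rows equal to zero. Flatness and the uniform continuity of $\sigma'$ near the coordinates of $K_l$ give, uniformly in $\theta$ and $c$,
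$$\|\hat V^l-V^l\|+\sqrt m\,\|\hat T^{l+1}-T^{l+1}\|=o_P(1).\tag{9}$$

Prescribe $Z^l(t)=\hat Z^l+t\hat V^l$ and $P^{l+1}(t)=m^{-1/2}\sigma(Z^l(t))$ for $l\le L$. These are $C^1$ near $t=0$, since only rows in $\Omega^n$ move. They are realized by the weights
$$W^1(t)=\hat W^1+t\hat\chi^1N^1,$$
$$W^l(t)=\hat W^l+\big(Z^l(t)-\hat W^lP^l(t)\big)P^l(t)^+\qquad(2\le l\le L).$$
Here $P^l(t)$ has full column rank by Lemmas 1 and 2. Finally set $W^{L+1}(t)=\hat W^{L+1}+tN^{L+1}$.

For $2\le l\le L$, (9) and Lemma 2 show that the velocity of the $l$-th block is
$$(\hat V^l-\hat W^l\hat T^l)(\hat P^l)^+=(U^l+E^l)(P^l)^++o_P(1)=N^l+O(\varepsilon)+o_P(1).$$
The same holds for $l=1$, since $\hat\chi^1N^1=\hat V^1(P^1)^+$. By (8) and (9), the output velocity is $\Theta_mc+O(\varepsilon)+o_P(1)$. The constants in $O(\varepsilon)$ do not depend on the sets $K_l$.

**3. The slope.** If $r=r(\theta)\ne0$, take $c=-r/|r|$. The descending slope is then at least
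$$|r|\,\frac{c^\top\Theta_mc-C\varepsilon-o_P(1)}{\|J^\top c\|+C\varepsilon+o_P(1)}.$$
Since $\|J^\top c\|^2=c^\top\Theta_mc$ is bounded below and $\varepsilon$ is arbitrary, this proves the stated bound for the descending slope. The bound is continuous in $\theta$, so it passes to $s$. ∎

**Proof of (b).** By Lemma 7, Lemma 6 applies with a fixed $\lambda>0$ depending only on $\Theta$. Outside an event of arbitrarily small probability, all flows therefore stay in a fixed ball, and their length after time $T$ is at most $Ce^{-\lambda T/2}$.

Put $\tilde r_t=r(\theta_0)+J(\theta_t-\theta_0)$. By Theorem 2(b), $\tilde r_t=r(\theta_t)+o_P(1)$ uniformly. The chain rule for $\tilde r_t$ gives
$$\frac12\int_0^T\|\dot\theta_t+J^\top\tilde r_t\|^2dt=\frac12\int_0^T\big(\|\dot\theta_t\|^2+\|J^\top\tilde r_t\|^2\big)dt+\frac12|\tilde r_T|^2-\frac12|\tilde r_0|^2 .$$
By (1) and Lemma 7, the right side is at most $o_P(1)$.

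Let $\theta^{\rm lin}_t$ be the gradient flow of the linearized model. The difference $e_t=\theta_t-\theta^{\rm lin}_t$ satisfies
$$\dot e_t=-J^\top Je_t+(\dot\theta_t+J^\top\tilde r_t),\qquad e_0=0 .$$
Since $J^\top J\succeq0$, we obtain $\sup_{t\le T}\|e_t\|=o_P(1)$. Both curves have exponentially small length after time $T$, so $\sup_{t\ge0}\|e_t\|=o_P(1)$. Finally,
$$\theta^{\rm lin}_t-\theta_0=J^\top\Theta_m^{-1}(I-e^{-t\Theta_m})(Y-f_0(X)),$$
and Theorem 2(a),(b) gives the result. ∎

## Appendix F. Proof of Theorem 4

By homogeneity, we may replace $\tilde x_i$ by the unit vector $e_i=\tilde x_i/\|\tilde x_i\|$ and $c_i$ by $c_i/\|\tilde x_i\|^\beta$. Put $\delta=m^{-1/(2+2\beta)}$. We must find the limit of $Q_m/(m\delta^3)$.

**1. The dual function.** Move the $j$-th input weight by $\delta h_j$ and keep the output weights $a_j$ fixed. Let $c(h)$ be the resulting change of the outputs. Since $m^{-1/2}\delta^\beta=(m\delta)^{-1}$,
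$$\Lambda_m(p):=\sup_h\Big(p\cdot c(h)-\frac{\|\delta h\|^2}{m\delta^3}\Big)=\frac1{m\delta}\sum_jH(a_jp,Z^1_j/\delta),$$
where
$$H(p,u)=\sup_{v\in\mathbb R^{d+1}}\Big(\sum_ip_i\big[\sigma(u_i+v\cdot e_i)-\sigma(u_i)\big]-|v|^2\Big).$$
Let $H_1$ be the same function for one data point. The inequality
$$|\sigma(u+v)-\sigma(u)|\le C\min(|v|^\beta,\ |v||u|^{\beta-1})$$
gives
$$0\le H(p,u)\le C(1+|p|^2)\big(1+\min_i|u_i|\big)^{2\beta-2}.\tag{10}$$
It also shows that $H(p,u)\to H_1(p_i,u_i)$ when $|u_k|\to\infty$ for all $k\ne i$.

By (10), the variance of $\Lambda_m(p)$ is $O(1/(m\delta))$, which tends to zero. To compute the mean, split according to the index $i$ that minimizes $|Z^1_{ji}|$, and substitute $Z^1_{ji}=\delta u$. Given this coordinate, each other coordinate is a nondegenerate Gaussian. Since $2\beta-2<-1$, dominated convergence gives
$$\Lambda_m(p)\to\Lambda(p):=\sum_i\frac1{\sqrt{2\pi}}\,\mathbb E\int H_1(ap_i,u)\,du=k_\beta\sum_i|p_i|^{3/(2-\beta)},$$
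with $0<k_\beta<\infty$. The last equality follows by rescaling $u$ and $v$ by $|ap_i|^{1/(2-\beta)}$.

By convexity, the convergence is locally uniform in probability. The convex conjugate of $\Lambda$ is $\Lambda^*(c)=\kappa_\beta\sum_i|c_i|^{3/(1+\beta)}$.

**2. Lower bound.** Consider an admissible displacement of squared norm $O(m\delta^3)=o(1)$. Its output block affects the outputs by $o_P(1)$. So its input block $\delta h$ satisfies $c(h)=c+o_P(1)$. Taking $p=\nabla\Lambda^*(c)$ gives
$$\frac{\|\delta h\|^2}{m\delta^3}\ge p\cdot c(h)-\Lambda_m(p)=\Lambda^*(c)+o_P(1).$$

**3. Upper bound.** The function $\Lambda$ is superlinear. So with high probability, for all $|c|\le M$, the function $\Lambda_m(p)-p\cdot c$ has a minimizer $p$ in a fixed ball.

Let $A_j\subset\mathbb R^n$ be the set of output changes produced by the maximizers for neuron $j$ at this $p$. By the subdifferential formula for a maximum [6],
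$$c\in\partial\Lambda_m(p)=\sum_j\operatorname{conv}A_j .$$
The Shapley–Folkman lemma [20] states that such a point can be represented with all but at most $n$ summands in the sets $A_j$ themselves.

Each maximizer satisfies $|v|^2\le C|a_j||v|^\beta$. Hence the elements of $A_j$ have norm at most $C(1+a_j^2)/(m\delta)$. Replacing the exceptional summands by elements of $A_j$ gives a maximizer $h$ with
$$|c(h)-c|=O_P(m^{-1/2}\log m).$$
For this $h$,
$$\frac{\|\delta h\|^2}{m\delta^3}=p\cdot c(h)-\Lambda_m(p)\le\Lambda^*(c)+o_P(1).$$
The output correction adds $O_P(m^{-1}\log^2m)=o_P(m\delta^3)$ to the cost. All estimates are uniform for $|c|\le M$. ∎
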